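# Fitting shallow ReLU networks to noisy data using hinge loss: is there double descent, and how wide is wide enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that double descent occurs in two-layer ReLU networks all of whose weights are fitted. The inputs are $n$ standard Gaussian vectors in $\mathbb R^d$, with $n$ polynomially between $d$ and $d^2$. The clean label is an arbitrary function of a fixed number of unknown directions, and is flipped with probability $p\in(0,1/2)$. For each width $m$ we study every global minimizer of the hinge loss with negligible weight decay. The number of parameters per sample, $md/n$, selects one of three outcomes. If $m\to\infty$ and $md/n\ll1/\log n$, the corrupt labels are not fitted and the clean test error vanishes. If $md/n$ tends to any positive constant, the network interpolates and its test error is bounded below by a constant. If $md/n\to\infty$, however slowly, the network interpolates and its test error vanishes again. The proofs do not linearize the network. They rest on the existence of many orthogonal neurons that are almost maximally correlated with the label noise, and on two metric entropy bounds for shallow networks.

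## 1 Introduction

When a network trained on noisy labels is made wider, its test error often falls, rises as the network becomes able to fit the noise, and then falls a second time (Belkin et al., 2019; Nakkiran et al., 2020). Belkin et al. named this *double descent* and proposed an explanation: a barely large enough model has only poor interpolants, whereas a much larger one has interpolants of small norm, which generalize.

This account has been confirmed for models that are linear in their trained parameters, including linear regression, random features and neural tangent features (Hastie et al., 2022; Mei & Montanari, 2022; Montanari & Zhong, 2022). To our knowledge it has not been proved for a ReLU network with a fitted hidden layer. In that case the features depend on the noise, and the networks of a given width do not form a convex set.

George et al. (2023) asked when a shallow ReLU network trained with hinge loss overfits, and whether doing so is harmful. They exhibited three outcomes, determined by the strength of the signal. Their data are nearly orthogonal and their clean labels are linearly separable, and they named the removal of both restrictions as open directions. On nearly orthogonal data a linear classifier already interpolates, so width hardly matters. We take up their question for $n\gg d$, where memorization requires the hidden layer. The same three outcomes appear, now determined by the width, and together they form the double descent curve.

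### 1.1 Contributions and related work

For global minimizers of the hinge loss at width $m$ we establish the following.

1. **Benign overfitting.** If $md/n\to\infty$, every minimizer interpolates and is asymptotically Bayes optimal (Theorem 3.1). This holds at every noise level $p\in(0,1/2)$ and for nonlinear targets such as XOR.
2. **Non-benign overfitting.** If $md/n\to\kappa\in(0,\infty)$, every minimizer interpolates and has test error bounded away from zero (Theorem 3.5). Hence the width in the first result cannot be improved. The lower bound comes from an inequality relating the width, norm and test error of *all* interpolants (Theorem 3.7).
3. **No overfitting.** If $m\to\infty$ and $md\log n/n\to0$, every minimizer ignores almost all corrupt labels and is asymptotically Bayes optimal (Theorem 3.8). This part uses only classical arguments.

The closest results on benign overfitting in networks take the dimension larger than the sample size. Frei et al. (2022) and George et al. (2023) analyze gradient descent with $d\gtrsim n^2$. Karhadkar et al. (2024) reach $d\gtrsim n$ for leaky ReLU. Kornowski et al. (2023) treat approximately maximum margin ReLU networks with a constant target and $d\gtrsim n^2$. For quadratic activations, where a network reduces to a matrix, learning curves are derived by Erba et al. (2025) and Martin et al. (2026).

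Minimum norm interpolation for general norms is studied by Koehler et al. (2021), Kur & Bizeul (2026) and Barzilai & Shamir (2026). Those problems are convex and have no width constraint. We borrow from this line of work the idea of comparing the cost of fitting noise with a Gaussian width. Lower bounds on the error of interpolation with few parameters are known for fixed features (Holzmüller, 2021), and Harel et al. (2024) prove tempered overfitting for threshold networks with binary weights. Bubeck et al. (2020) construct memorizing networks of small width or small total weight. Theorem 3.7 shares the combination of isoperimetry and counting used by Bubeck & Sellke (2021), who bound the Lipschitz constant of an interpolant.

Several of our tools come from spin glass theory. Lemma B.2 is the disorder chaos argument of Chatterjee (2009b), which builds on an idea of Latała. Sharpening concentration by using many orthogonal configurations is due to Subag (2018). Huang & Sellke (2023) used it to show that lower deviations of spherical ground states have quadratic speed, and Lemma B.3 is an analogue for the non-Gaussian fields generated by a sample. We also use the leave-one-out argument for support vectors (Vapnik, 1998) and the sampling proof of the margin bound (Schapire et al., 1998).

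## 2 Preliminaries

### 2.1 Data model

Fix $p\in(0,1/2)$, an integer $d_0$ and a measurable function $s_0:\mathbb R^{d_0}\to\{-1,1\}$. The clean label of $x\in\mathbb R^d$ is $s(x)=s_0(Ox)$, where $O\in\mathbb R^{d_0\times d}$ has orthonormal rows and is unknown.

The sample consists of $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$. Here $x\sim\mathcal N(0,I_d)$ and, independently of $x$, the label $y$ equals $s(x)$ with probability $1-p$ and $-s(x)$ otherwise. In the second case the point is *corrupt*. The clean test error is
$$\operatorname{err}(f)=\mathbb P_x\big(s(x)f(x)\le0\big).$$

Put $\eta=(1-2p)s$, $\varepsilon=y-\eta(x)$ and $v=4p(1-p)$. Direct computation gives
$$y\varepsilon=|\varepsilon|\ge2p,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[\varepsilon^2\mid x]=\mathbb E[\,|\varepsilon|\mid x]=v.\tag{1}$$

### 2.2 Network architecture and training objective

Let $\phi(t)=t_+$. A network of width $m$ is $f(x)=\sum_{j\le m}a_j\phi(\langle w_j,x\rangle+b_j)$. By a *minimizer* we mean any global minimizer, over all these parameters, of
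$$\sum_{i=1}^n\big(1-y_if(x_i)\big)_++\frac\lambda2\sum_{j=1}^m\big(a_j^2+\|w_j\|^2+b_j^2\big),\qquad 0<\lambda\le\frac1n.\tag{2}$$

The *norm* of a network is $N(f)=\sum_j|a_j|\,\|(w_j,b_j)\|$. After each neuron is rescaled optimally, the penalty in (2) equals $\lambda N(f)$. For $\theta=(w,b)$ in the unit sphere $\mathbb S^d$, write $\phi_\theta(x)=\phi(\langle w,x\rangle+b)$. Every network can be written as $\sum_jc_j\phi_{\theta_j}$ with $\sum_j|c_j|=N(f)$.

An *interpolant* is a network with zero hinge loss. Let $N_m$ be the least norm of an interpolant of width $m$.

**Lemma 2.1.** *If $N_m<n$, then every minimizer is an interpolant of norm $N_m$.*

*Proof.* The value $\lambda N_m<1$ is attained, so a minimizer has total hinge loss $L<1$. Then $f/(1-L)$ interpolates, so (2) is at least $L+\lambda(1-L)N_m$. This exceeds $\lambda N_m$ unless $L=0$. ∎

### 2.3 Notation

We use throughout
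$$B=\sqrt{n/d},\qquad\Lambda=(\log n)^2 .$$
$P$ denotes expectation over a fresh pair $(x,y)$ and $P_n$ the sample average. We write $\|g\|_q=(P|g|^q)^{1/q}$, and $\|g\|_{\psi_2}$ for the least $\rho$ with $\mathbb E e^{g^2/\rho^2}\le2$. For $r\in\mathbb R^n$ we write $\|r\|$ for the Euclidean norm and $|r|_q=(n^{-1}\sum_i|r_i|^q)^{1/q}$.

The matrix $X$ has rows $x_i$, and $f(X)=(f(x_i))_{i\le n}$. The projection of $x$ onto a subspace $V$ is $x_V$, and $[t]_K$ is $t$ clipped to $[-K,K]$. Limits are as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $C,c>0$ depend at most on $p$ unless stated otherwise.

## 3 Results

All results hold under the following assumption.

**Assumption 1.** For some fixed $\zeta>0$ we have $d^{1+\zeta}\le n\le d^{2-\zeta}$.

In particular, every fixed power of $\Lambda$ is negligible compared with any positive power of $B$ or of $\sqrt d/B$. At these sample sizes, ridge regression with a rotation invariant kernel captures only the affine part of a target (Ghorbani et al., 2021).

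### 3.1 Benign overfitting

**Theorem 3.1.** *Suppose $md/n\to\infty$ and fix $\delta>0$. Then w.h.p. every minimizer $f$ satisfies the following.*

1. *$y_if(x_i)\ge1$ for all $i\le n$.*
2. *$\|f-(1-2p)s\|_1\le\delta$.*
3. *$\operatorname{err}(f)\le\delta/(1-2p)$.*

*Proof sketch.* The full proof is in Appendix C. Let $\mathcal E_*\sqrt d$ be the Gaussian width of a single neuron with its affine part removed; it is defined precisely in Appendix B.2. Set $N_*=\sqrt v\,B/\mathcal E_*$. Correlating an interpolant with the noise $\varepsilon$ shows that its norm is at least $(1-o(1))N_*$. The first step is to attain this bound with few neurons.

**Lemma 3.2.** *If $md/n\to\infty$, then $N_m\le(1+o(1))N_*$ w.h.p.*

Since the lower bound is tight, the training margins are on average close to one. A leave-one-out argument, which needs no convexity, carries this to test points.

**Lemma 3.3.** *If $md/n\to\infty$, there is a sequence $\delta_d\to0$ such that w.h.p. every minimizer has $P(|f|-1)_+\le\delta_d$.*

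Next, a smoothed network of norm $O(B)$ is almost Gaussian once we condition on $B^{3/2}$ suitable directions. A Gaussian variable that is almost bounded has small variance. So an almost bounded network is determined, up to a small error, by far fewer than $n$ bits.

**Lemma 3.4.** *Let $\delta_d\to0$, and let $\mathcal B$ be the set of networks of any width with $N(f)\le2N_*$ and $P(|f|-1)_+\le\delta_d$. For fixed $\delta>0$ and large $d$, there is a set $\mathcal G$ of $[-1,1]$-valued functions with $\log|\mathcal G|\le nB^{-1/5}$ such that every $f\in\mathcal B$ has $\|f-g\|_1\le\delta$ for some $g\in\mathcal G$.*

Finally, if $g\in\mathcal G$ is far from $\eta$, then an interpolant close to $g$ must memorize $\eta-g$ as well as the noise. This costs more than $(1+o(1))N_*$, and $\mathcal G$ is small enough for a union bound. ∎

### 3.2 Non-benign overfitting

**Theorem 3.5.** *Suppose $md/n\to\kappa\in(0,\infty)$. Then w.h.p. every minimizer $f$ satisfies the following.*

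1. *$y_if(x_i)\ge1$ for all $i\le n$.*
2. *$\operatorname{err}(f)\ge\exp\big(-C(\kappa+\kappa^{-2})\big)$.*

The theorem includes $\kappa<1$, where the network has fewer parameters than samples. It follows from two results, both proved in Appendix D.

**Lemma 3.6.** *If $md/n\to\kappa\in(0,\infty)$, then $N_m\le B\exp\big(C\max\{1,\kappa^{-3}\}\big)$ w.h.p.*

**Theorem 3.7.** *Let $m\le d/\log n$ and $1\le N\le n$ be deterministic. Then w.h.p. every interpolant of width $m$ and norm at most $N$ satisfies*
$$\operatorname{err}(f)\ge\exp\Big(-C\Big[1+\frac{md}{n}\log\Big(2+\frac NB\Big)\Big]\Big).$$

*Proof sketch.* The error region of an interpolant contains about $pn$ independent corrupt points. Specifying a region of measure $q$ that contains them takes about $pn\log(1/q)$ bits. Rounding the weights directly would use $\log n$ bits per weight, which is too many to give a constant lower bound. We instead approximate the hidden weight matrix in operator norm, and average the network over the directions that the approximation misses. When $N\asymp B\asymp\sqrt m$, this uses $O(1)$ bits per weight. ∎

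Theorem 3.7 applies to the output of any training algorithm that reaches zero hinge loss, including gradient descent.

### 3.3 No-overfitting

**Theorem 3.8.** *Suppose $m\to\infty$ and $md\log n/n\to0$, and fix $\delta>0$. Then w.h.p. every minimizer $f$ satisfies the following.*

1. *At most $\delta n$ corrupt points have $y_if(x_i)\ge0$.*
2. *$\operatorname{err}(f)\le\delta$.*

The proof, by uniform convergence, is in Appendix E.

### 3.4 Comparison of results

The table places our results beside the closest earlier ones. The settings differ in both the data and the choice of predictor.

| | Predictor | Dimension | Target | Outcome |
|---|---|---|---|---|
| George et al. (2023), Theorem 3.1 | gradient descent | $d\gtrsim n^2\log n$ | linear | benign |
| Karhadkar et al. (2024) | gradient descent, leaky ReLU | $d\gtrsim n$ | linear | set by signal strength |
| Kornowski et al. (2023) | near maximum margin | $d=\tilde\Omega(n^2)$ | constant | benign |
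| Theorem 3.8 | minimizer, $d\ll md\ll n/\log n$ | $d\ll n$ | any $s_0$ | no overfitting |
| Theorem 3.5 | minimizer, $md\asymp n$ | $d\ll n$ | any $s_0$ | non-benign |
| Theorem 3.1 | minimizer, $md\gg n$ | $d\ll n$ | any $s_0$ | benign |

Together, the last three rows give double descent in both the width and the sample size.

**Corollary 3.9.** *At the three widths $\lceil\sqrt{n/d}\rceil$, $\lceil n/d\rceil$ and $\lceil(n/d)\log n\rceil$, the test error of every minimizer is w.h.p. respectively $o(1)$, at least $c$, and $o(1)$. The same pattern holds at the single width $\lceil\sqrt d\rceil$ for the three sample sizes $\lceil d^{5/4}\rceil$, $\lceil d^{3/2}\rceil$ and $\lceil d^{7/4}\rceil$.*

## 4 Conclusion

For shallow ReLU networks with fitted features and $n\gg d$, increasing the width first makes overfitting possible and harmful, and then makes it benign. Among networks with at least a constant number of parameters per sample, the hinge loss minimizer is asymptotically optimal exactly when that number diverges.

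**Limitations and future work.** Apart from Theorem 3.7, our results concern global minimizers, and we do not show that gradient descent finds them. They assume isotropic Gaussian inputs and $n\le d^{2-\zeta}$, and Theorem 3.1 gives no rate. The window $n/\log n\lesssim md\ll n$, in which interpolation first becomes possible, is not covered. We expect that the term $\kappa^{-2}$ in Theorem 3.5 can be removed, and that the error decays exponentially in $\kappa$. We have proved neither statement.

## Appendix A Properties of the data

Split each neuron as $\phi_\theta=\phi_\theta^\flat+\phi_\theta^\sharp$, where $\phi_\theta^\flat=\min\{\phi_\theta,\Lambda\}$. For $T\subset[n]$, let $X_T$ be the corresponding rows of $X$.

**Lemma A.1.** *The following hold w.h.p.*

1. *$\sqrt d/2\le\|x_i\|\le2\sqrt d$, and $|\langle x_i,x_l\rangle|\le3\sqrt{\log n}\,\|x_i\|$ for all $i\ne l$.*
2. *For all $\theta\in\mathbb S^d$, $\sum_i\phi^\sharp_\theta(x_i)^2\le4d$ and $\sum_i\phi^\sharp_\theta(x_i)\le d$.*
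3. *For all $\theta\in\mathbb S^d$, $P_n(\phi_\theta^\flat)^8\le C$.*

*Proof.* Statement 1 follows from Gaussian tail bounds.

For Statement 2, the bound $\mathbb P(\|X_T\|_{\rm op}>\sqrt d+\sqrt{|T|}+u)\le e^{-u^2/2}$ and a union bound give $\|X_T\|_{\rm op}\le\sqrt d+3\sqrt{|T|\log n}$ for all $T$. Taking $T=\{i:\phi_\theta(x_i)>\Lambda\}$,
$$\Lambda\sqrt{|T|}\le\Big(\sum_{i\in T}\phi_\theta(x_i)^2\Big)^{1/2}\le\|X_T\|_{\rm op}+\sqrt{|T|}\le\sqrt d+\tfrac12\Lambda\sqrt{|T|}.$$
Hence $\sum_T\phi_\theta(x_i)^2\le4d$ and $\sum_T\phi_\theta(x_i)\le4d/\Lambda$.

For Statement 3, apply Hoeffding's inequality on an $n^{-2}$-net of $\mathbb S^d$. The deviation from the mean is $O(\Lambda^8\sqrt{d\log n/n})=o(1)$. ∎

## Appendix B Supporting lemmas

We use the standard concentration, symmetrization, contraction, Dudley and Sudakov inequalities (Boucheron et al., 2013), together with four further facts.

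**Sampling (Maurey's method).** Let $f=\sum_jc_jg_j$ with $\sum_j|c_j|\le N$. Let $\tilde f$ be the average of $k$ independent terms, each equal to $N\operatorname{sgn}(c_j)g_j$ with probability $|c_j|/N$ and to zero otherwise. Then $\mathbb E\tilde f=f$. By the Marcinkiewicz–Zygmund inequality, for $q\ge2$ and any probability measure $\nu$,
$$\mathbb E\|\tilde f-f\|_{L^q(\nu)}^q\le C_q(N/\sqrt k)^q\max_j\|g_j\|^q_{L^q(\nu)}.\tag{3}$$

**Parameter counting.** Suppose a family of functions is described by $D$ real parameters bounded by $n^{O(1)}$, and is $n^{O(1)}$-Lipschitz in them for the norm $\|\cdot\|_{\psi_2}$. Then for $\rho\le1$ it contains a $\rho$-net of log-cardinality $O(D\log(n/\rho))$.

**Approximation.** Networks are dense in $L^2$ of the Gaussian measure on $\mathbb R^{d_0}$ (Hornik, 1991, applied to a bounded combination of ReLUs). So $s$ can be approximated in $\|\cdot\|_2$ to any accuracy by a network in $Ox$ whose width and norm do not depend on $d$.

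**Second order Poincaré inequality** (Chatterjee, 2009a, Theorem 2.2). Let $g$ be a $C^2$ function of a standard Gaussian vector, with $\|\nabla g\|\le L_1$, $\|\nabla^2g\|_{\rm op}\le L_2$ and variance $\sigma^2>0$. The total variation distance between its law and the normal law with the same mean and variance is at most $2\sqrt5L_1L_2/\sigma^2$.

### B.1 Orthogonal near-maximizers

Call a centered continuous random field $H$ on $\mathbb S^{d-1}$ or $\mathbb S^d$ *regular* if, for some $L$ not depending on $d$,
$$\|H(w)\|_{\psi_2}\le L,\qquad\|H(w)-H(w')\|_{\psi_2}\le L\|w-w'\|.$$
Let $\omega_H$ be its modulus of continuity. Dudley's inequality gives, for $\rho\le1$,
$$\mathbb E\max|H|^2\le CL^2d,\qquad\mathbb E\,\omega_H(\rho)\le CL\sqrt{\rho d}.\tag{4}$$

Fix $\beta_0\ge1$ and put $\beta=\beta_0\sqrt d$. On a compact space with a finite nonzero measure $\pi$, write $\Phi(H)=\log\int e^{\beta H}d\pi$. Let $\mu_H$ be the probability measure proportional to $e^{\beta H}\pi$.

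On spheres we take $\pi$ to be the uniform probability measure. Relative entropy is nonnegative, and a cap of radius $\rho$ has measure at least $(\rho/3)^{d+1}$, so
$$\max H\ge\mu_H(H)\ge\frac{\Phi(H)}\beta\ge\max H-\omega_H(\rho)-\frac{(d+1)\log(3/\rho)}\beta.\tag{5}$$
Taking $\rho=1/\beta_0$ shows that, for regular $H$, the expectations of the first three quantities differ by at most $C_L\sqrt{d/\beta_0}$.

**Lemma B.1 (Lindeberg comparison).** *Let $A,U_1,U_1',\dots,U_n,U_n'$ be independent centered continuous fields with integrable suprema. Suppose that for all $i,t,t'$,*
$$\|U_i(t)\|_{\psi_2},\ \|U'_i(t)\|_{\psi_2}\le\delta_i,\qquad\mathbb E(U_i(t)-U_i(t'))^2\le\mathbb E(U'_i(t)-U'_i(t'))^2,$$
*where $\sum_i\delta_i^2=O(1)$ and $\max_i\delta_i=o(d^{-1/2})$. Then*
$$\mathbb E\Phi\Big(A+\sum_iU_i\Big)\le\mathbb E\Phi\Big(A+\sum_iU_i'\Big)+o(d).$$
*If both sums are regular, then also $\mathbb E\max\sum_iU_i\le\mathbb E\max\sum_iU_i'+o(\sqrt d)$.*

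*Proof.* Replace the summands one at a time. At step $i$, let $\mu$ be the Gibbs measure of all the other terms. Put $U=\beta U_i$ and $g(u)=\log\mu(e^{uU})$. Then $\mathbb Eg'(0)=0$ and
$$\mathbb Eg''(0)=\tfrac12\,\mathbb E\iint(U(t)-U(t'))^2\,d\mu\,d\mu,$$
which does not decrease when $U_i$ is replaced by $U_i'$.

For $u\in[0,1]$, Jensen's inequality gives $|g'''(u)|\le8\mu(|U|^3e^{|U|})\,\mu(e^{|U|})$. By Cauchy–Schwarz this has expectation at most $C(\beta\delta_i)^3$, and the same holds for $U_i'$. The total error is $C\sum_i(\beta\delta_i)^3=o(d)$.

For the last claim, use (5) and let $\beta_0\to\infty$. ∎

Let $Z,Z'$ be standard normal with correlation $q$. Call $\psi:\mathbb R\to\mathbb R$ an *$L$-profile* if it is $L$-Lipschitz, $\mathbb E\psi(Z)=\mathbb EZ\psi(Z)=0$, and it is even or convex. Its kernel $\xi(q)=\mathbb E\psi(Z)\psi(Z')$ satisfies
$$0\le\xi(q)\le L^2q^2.\tag{6}$$
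Indeed, the Hermite expansion gives $\xi(q)=\sum_{j\ge2}\hat\psi_j^2q^j$ with $\xi(1)\le L^2$. This proves the upper bound, and the lower bound when $\psi$ is even. If $\psi$ is convex then so is $\xi$, by the identity $\xi''(q)=\mathbb E\psi''(Z)\psi''(Z')$ and mollification. Since $\xi(0)=\xi'(0)=0$, the lower bound follows.

Let $G_\psi$ be the centered Gaussian field on $\mathbb S^{d-1}$ with covariance $\xi(\langle w,w'\rangle)$, and set
$$\mathcal E(\psi)=d^{-1/2}\,\mathbb E\max G_\psi.$$
We write $R=\langle w,w'\rangle$.

**Lemma B.2 (disorder chaos).** *Fix $L,\beta_0\ge1$ and $\tau,\rho\in(0,1)$. Let $G,G'$ be jointly Gaussian copies of $G_\psi$ with cross-covariance $\tau\xi$. There is $c_1=c_1(L,\beta_0,\tau,\rho)>0$ such that, for large $d$,*
$$\mathbb E(\mu_G\otimes\mu_{G'})(|R|\ge\rho)\le e^{-c_1d}.$$

*Proof.* Write $\mathbb E_t$ for expectation when the cross-covariance is $t\xi$. Write $[\![\cdot]\!]$ for the average over independent draws $w_1,w_2\sim\mu_G$ and $w_1',w_2'\sim\mu_{G'}$. Put $R=\langle w_1,w_1'\rangle$ and $\xi_{ab}=\xi(\langle w_a,w_b'\rangle)$.

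Let $F\ge0$ be a nondecreasing function of $R^2$. Gaussian interpolation, (6) and Chebyshev's association inequality give
$$\frac d{dt}\mathbb E_t[\![F]\!]=\beta^2\,\mathbb E_t[\![F(\xi_{11}-\xi_{12}-\xi_{21}+\xi_{22})]\!]\le2\beta^2L^2\,\mathbb E_t[\![FR^2]\!].$$
Let $t_0=\min\{\tau/2,(4\beta_0L)^{-2}\}$. It follows that $\mathbb E_t[\![R^{2k}e^{2\beta^2L^2(t_0-t)R^2}]\!]$ is nonincreasing on $[0,t_0]$.

At $t=0$ the points $w_1,w_1'$ are independent and uniform, so the even moments of $\sqrt dR$ are at most those of $Z$. Hence, by Cauchy–Schwarz,
$$\mathbb E_{t_0}[\![R^{2k}]\!]\le\mathbb E_0[\![R^{2k}e^{dR^2/8}]\!]\le2(4k/d)^k.$$

Next, $[\![R^{2k}]\!]=\langle\mu_G(w^{\otimes2k}),\mu_{G'}(w^{\otimes2k})\rangle$. Expanding in Wiener chaos gives $\mathbb E_t[\![R^{2k}]\!]=\sum_ja_jt^j$ with $a_j\ge0$ and $\sum_ja_j\le1$. Write $\tau=t_0^\gamma$ with $\gamma\in(0,1)$. By Jensen's inequality, $\mathbb E_\tau[\![R^{2k}]\!]\le2(4k/d)^{\gamma k}$.

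Now apply Markov's inequality with $k=\lfloor c'd\rfloor$, where $(4c')^\gamma=\rho^2/e$. ∎

Put $k_0=\lfloor d/\log n\rfloor$. For $\alpha\in\mathbb R^n$ define
$$F_\psi(\alpha)=\max_{w_1,\dots,w_{k_0}\text{ orthonormal}}\ \frac1{k_0}\sum_{j\le k_0}\sum_{i\le n}\alpha_i\psi(\langle w_j,x_i\rangle).$$
For an integer $q\ge1$, let $\alpha^{(q)}$ be $\alpha$ with its $\lceil d\Lambda^{2q+1}\rceil$ entries of largest magnitude set to zero.

**Lemma B.3.** *Fix $L$ and $q$, and let $\psi$ be an $L$-profile, possibly depending on $d$. W.h.p., for all $\alpha$ with $\|\alpha^{(q)}\|\ge\Lambda^{-q}\|\alpha\|$,*
$$F_\psi(\alpha)\ge(\mathcal E(\psi)-o(1))\sqrt d\,\|\alpha^{(q)}\|.$$

*Proof.* We first show that, uniformly over deterministic unit vectors $\alpha$ with $\|\alpha\|_\infty\le(d\Lambda)^{-1/2}$,
$$\mathbb EF_\psi(\alpha)\ge(\mathcal E(\psi)-o(1))\sqrt d.\tag{7}$$
The field $H(w)=\sum_i\alpha_i\psi(\langle w,x_i\rangle)$ is regular. Lemma B.1 applies in both directions to $H$ and $\sum_i\alpha_iG_i$, where the $G_i$ are independent copies of $G_\psi$. In particular, $\mathbb E\max H=(\mathcal E(\psi)+o(1))\sqrt d$.

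*Step 1: a spread-out measure on near-maximizers.* Fix $\beta_0$, $\tau\in(0,1)$ and $\rho\le1/8$. Let $H^a=\sqrt\tau H+\sqrt{1-\tau}\,G^a$ for $a=1,2$, with fresh copies $G^a$ of $G_\psi$. Consider
$$Y=\log(\mu_{H^1}\otimes\mu_{H^2})(|R|\ge\rho^2).$$
This equals $\Phi$ of the field $H^1(w)+H^2(w')$ on $\{|R|\ge\rho^2\}$, minus $\Phi(H^1)+\Phi(H^2)$. Apply Lemma B.1 to each of the three terms, then Jensen's inequality and Lemma B.2. This gives $\mathbb EY\le-c_1d+o(d)$.

As a function of $X$ and the standard Gaussians generating $G^1,G^2$, the variable $Y$ is $C\beta L$-Lipschitz. Gaussian concentration and $Y\le0$ therefore give $\mathbb Ee^Y\le e^{-2c_2d}$ for some $c_2>0$ not depending on $d$. Let $\bar\mu=\mathbb E[\mu_{H^1}\mid X]$. By Markov's inequality, w.h.p.
$$(\bar\mu\otimes\bar\mu)(|R|\ge\rho^2)\le e^{-c_2d}.\tag{8}$$
Also, by (4) and (5), the deficit $D=\max H-\bar\mu(H)\ge0$ satisfies
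$$\mathbb ED\le C_L\sqrt d\,\big(\sqrt{1-\tau}+\beta_0^{-1/2}\big).$$

*Step 2: avoiding subspaces.* Assume (8), and let $\mathcal C=\{w:\langle w,u\rangle\ge2\rho\}$ for a unit vector $u$. Two independent draws from $\bar\mu(\cdot\mid\mathcal C)$ have mean overlap at least $4\rho^2$. Their overlap is thus at least $\rho^2$ with probability at least $3\rho^2$. Hence $3\rho^2\bar\mu(\mathcal C)^2\le e^{-c_2d}$.

If $\dim V\le k_0$, the set $\{\|w_V\|\ge4\rho\}$ is covered by $5^{k_0}=e^{o(d)}$ such caps, so its $\bar\mu$-measure is below $1/4$. On the other hand, $\bar\mu(H\ge\max H-2D)\ge1/2$. So there is $w$ with $H(w)\ge\max H-2D$ and $\|w_V\|<4\rho$. Its normalized projection onto $V^\perp$ lies within $8\rho$ of $w$.

Choosing $w_1,\dots,w_{k_0}$ successively in this way gives
$$F_\psi(\alpha)\ge\max H-2D-\omega_H(8\rho).$$
By (4), the event where (8) fails contributes $o(\sqrt d)$ to the expectation. Let $d\to\infty$, and then $\beta_0\to\infty$, $\tau\to1$ and $\rho\to0$. This proves (7).

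*Step 3: uniformity in $\alpha$.* By orthonormality, $F_\psi(\alpha)$ is $L\|\alpha\|/\sqrt{k_0}$-Lipschitz in $X$. On the event of Lemma A.1 it is $C_L\sqrt{nd}$-Lipschitz in $\alpha$, and so is its mean. Gaussian concentration on an $n^{-2}$-net of $\mathbb S^{n-1}$ gives, w.h.p. for all $\alpha$,
$$|F_\psi(\alpha)-\mathbb EF_\psi(\alpha)|\le C_L\sqrt{n\log n/k_0}\,\|\alpha\|\le C_LB\log n\,\|\alpha\|.$$
For $\alpha$ as in the statement, this is $o(\sqrt d)\|\alpha^{(q)}\|$ by Assumption 1.

Since $\psi$ is centered, Jensen's inequality gives $\mathbb EF_\psi(\alpha)\ge\mathbb EF_\psi(\alpha^{(q)})$. Finally,
$$\|\alpha^{(q)}\|_\infty\le\|\alpha\|(d\Lambda^{2q+1})^{-1/2}\le\|\alpha^{(q)}\|(d\Lambda)^{-1/2},$$
so (7) applies to $\alpha^{(q)}/\|\alpha^{(q)}\|$. ∎

### B.2 The cost of fitting a vector

For $b\in[-1,1]$, let $\psi_b(t)$ be $\phi(\sqrt{1-b^2}\,t+b)$ minus its Gaussian $L^2$ projection onto the affine functions of $t$. This is a convex $1$-profile. Define
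$$\mathcal E_*=\sup_b\mathcal E(\psi_b).$$
Then $c\le\mathcal E_*\le C$. The upper bound is (4). The lower bound is Sudakov's inequality for $\psi_0$, applied to $e^{cd}$ unit vectors with pairwise overlaps in $[-1/2,1/2]$.

Let $\operatorname{cost}(r)$ be the least norm of a network of any width with $f(X)=r$. Put
$$h(\alpha)=\max_{\theta\in\mathbb S^d}\Big|\sum_i\alpha_i\phi_\theta(x_i)\Big|.$$
The set $\{f(X):N(f)\le1\}$ is compact and convex, with support function $h$. Hence $\operatorname{cost}(r)\le N$ if and only if $\langle\alpha,r\rangle\le Nh(\alpha)$ for all $\alpha$.

**Lemma B.4.** *W.h.p., for all $r\in\mathbb R^n$,*
$$\operatorname{cost}(r)\le\Lambda^5B|r|_2,\tag{9}$$
$$\operatorname{cost}(r)\le(1+o(1))\frac B{\mathcal E_*}|r|_2+o(B)|r|_4.\tag{10}$$

*Proof.* *Spread-out $\alpha$.* Choose $b$ with $\mathcal E(\psi_b)\ge\mathcal E_*-1/d$. Let $(w_j^+)$ and $(w_j^-)$ attain $F_{\psi_b}(\alpha)$ and $F_{\psi_b}(-\alpha)$, and consider
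$$g(x)=\frac1{k_0}\sum_j\big[\psi_b(\langle w_j^+,x\rangle)-\psi_b(\langle w_j^-,x\rangle)\big].$$
The constant terms in the definition of $\psi_b$ cancel. The linear terms add up to $\langle u,x\rangle=\phi(\langle u,x\rangle)-\phi(-\langle u,x\rangle)$ with $\|u\|\le2/\sqrt{k_0}$. So $g$ is a network of norm at most $2+o(1)$.

For $q\in\{1,6\}$, Lemma B.3 now gives
$$h(\alpha)\ge(\mathcal E_*-o(1))\sqrt d\,\|\alpha^{(q)}\|\qquad\text{whenever }\|\alpha^{(q)}\|\ge\Lambda^{-q}\|\alpha\|.\tag{11}$$

*Sparse $\alpha$.* We claim that
$$h(\alpha)\ge c\sqrt d\,\|\alpha_T\|/\Lambda\qquad\text{whenever }|T|\le d/\Lambda^3.\tag{12}$$
Losing a factor $\sqrt2$, we may assume $\alpha_i>0$ on $T$. Normalize so that $\|\alpha_T\|=1$.

Let $w=\sum_{i\in T}\pm\alpha_ix_i/\|x_i\|$ with independent random signs, so that $\mathbb E\|w\|^2=1$. By Lemma A.1 and Hoeffding's inequality, some choice of signs has $\|w\|\le2$ and, for every $l\le n$, makes the terms $i\ne l$ contribute at most $\Lambda$ in magnitude to $\langle w,x_l\rangle$.

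The network $(|\langle w,x\rangle|-\Lambda)_+$ has norm at most $3\Lambda$. It vanishes at $x_l$ for $l\notin T$, and is at least $\alpha_l\sqrt d/2-2\Lambda$ for $l\in T$. Thus $3\Lambda h(\alpha)\ge\sqrt d/2-2\Lambda\sqrt{|T|}$, which gives (12).

*Proof of (9).* It suffices to show $h(\alpha)\ge\sqrt d\|\alpha\|/\Lambda^5$. If $\|\alpha^{(1)}\|\ge\|\alpha\|/2$, use (11). Otherwise, split the entries removed from $\alpha$ into $O(\Lambda^6)$ blocks of size at most $d/\Lambda^3$. One block has norm at least $c\|\alpha\|/\Lambda^3$, and (12) applies to it.

*Proof of (10).* For $q=6$, the inequality in (11) now holds for all $\alpha$, since the previous paragraph covers the excluded case. Let $T$ index the entries removed in $\alpha^{(6)}$. Then
$$\langle\alpha,r\rangle\le\|\alpha^{(6)}\|\sqrt n\,|r|_2+\|\alpha\|(n|T|)^{1/4}|r|_4\le h(\alpha)\Big[(1+o(1))\frac B{\mathcal E_*}|r|_2+\Lambda^9\sqrt B\,|r|_4\Big].\qquad∎$$

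### B.3 Reducing the width

Sampling alone loses a factor $\log n$ in the width if all $n$ points are to be fitted. We avoid this by repeatedly refitting the sampling error.

**Lemma B.5.** *Fix $\delta\in(0,1)$. W.h.p., for every network $f$ with $N(f)\le N\le n$ there is a network $f'$ of width at most $C\delta^{-2}NB+\Lambda^{12}$, with $N(f')\le(1+\delta)N$ and $\max_i|f'(x_i)-f(x_i)|\le\delta$.*

*Proof.* Sample $\tilde f$ with $k$ neurons. Write $f(X)-\tilde f(X)=e^\flat+e^\sharp$ according to the splitting of the neurons. By (3) and Lemma A.1, some outcome has
$$|e^\flat|_8\le CN/\sqrt k,\qquad|e^\sharp|_2\le CN/(B\sqrt k).$$
For $t>0$, let $r$ keep the entries of $e^\flat$ of magnitude above $t$. Then $|r|_4\le|e^\flat|_8^2/t$. Apply (10) to $r$ and (9) to $e^\sharp$. This gives a network $f_1$ with $|f-\tilde f-f_1|\le t$ on the sample and
$$N(f_1)\le CN\Big(\frac{BN}{tk}+\frac{\Lambda^5}{\sqrt k}\Big).$$

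Repeat the construction on $f_1$, and so on. With $\gamma=\delta/4$, in round $l\ge0$ use
$$t_l=\delta2^{-l-2},\qquad k_l=\big\lceil C'BN\gamma^{l-1}/t_l+\Lambda^{11}\big\rceil.$$
For large $C'$, induction gives $N(f_l)\le N\gamma^l$. After $O(\log n)$ rounds, $|f_l|\le\delta/2$ on the sample, and we discard $f_l$.

Let $f'$ be the sum of the sampled networks. Its norm is at most $N/(1-\gamma)$, its error is at most $\sum_lt_l+\delta/2\le\delta$, and its width is $\sum_lk_l\le C\delta^{-2}NB+\Lambda^{12}$. ∎

## Appendix C Benign overfitting

Throughout this appendix $md/n\to\infty$, that is, $m/B^2\to\infty$.

### C.1 Proof of Lemma 3.2

Fix $\delta\in(0,1)$. Take a network $f^*$ in $Ox$, of fixed width and norm, with $\|f^*-\eta\|_2\le\delta$. By (1) and the law of large numbers, the vector $r_i=y_i-f^*(x_i)$ has $|r|_2\le\sqrt v+2\delta$ and $|r|_4=O(1)$ w.h.p.

By (10), some network of norm at most $(\sqrt v+3\delta)B/\mathcal E_*$ equals $y_i$ at every $x_i$. Apply Lemma B.5 and divide by $1-\delta$. The result is an interpolant of width $O(B^2/\delta^2)\le m$ and norm at most
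$$\frac{1+\delta}{1-\delta}\cdot\frac{(\sqrt v+3\delta)B}{\mathcal E_*}.$$
Since $\delta$ is arbitrary, the lemma follows. ∎

### C.2 Correlation with the noise

Choose a deterministic sequence $\delta_d'\to0$ with $N_m\le(1+\delta_d')N_*$ w.h.p., and define
$$\mathcal F=\{f:\ N(f)\le(1+\delta_d')N_*,\ \|f\|_1\le\Lambda\}.$$
W.h.p. every interpolant of norm $N_m$ belongs to $\mathcal F$. Indeed, an interpolant satisfies
$$p\|f\|_1\le P(-yf)_+=(P-P_n)(-yf)_+.$$
By symmetrization and contraction, the supremum of the right side over $N(f)\le2N_*$ has expectation at most $CN_*/B=O(1)$. Markov's inequality finishes the argument.

**Lemma C.1.** *Let $\tau\in[0,1]$, let $u$ be a deterministic function with $|u|\le2$, and put $\alpha=\varepsilon+\tau u(x)$. Then, uniformly in $u$,*
$$\mathbb E\Big(\sup_{f\in\mathcal F}(P_n-P)(\alpha f)-v-2\tau^2\Big)_+\to0.$$
*The same holds with $n+1$ sample points.*

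*Proof.* Let $\Pi$ be the $L^2$ projection onto affine functions of $x$, and put $\tilde\phi_\theta=\phi_\theta-\Pi\phi_\theta$. For $\theta=(\sqrt{1-b^2}\,w,b)$ with $\|w\|=1$, we have $\tilde\phi_\theta(x)=\psi_b(\langle w,x\rangle)$.

Let $G$ be the regular Gaussian field on $\mathbb S^d$ with covariance $P\tilde\phi_\theta\tilde\phi_{\theta'}$. Every $\theta$ lies within $\rho$ of one of $O(1/\rho)$ slices on which $b$ is constant. The maximum of $G$ on each slice has mean at most $\mathcal E_*\sqrt d$ and variance at most $1$. By (4), letting $\rho\to0$ slowly, $\mathbb E\max G\le(\mathcal E_*+o(1))\sqrt d$.

The field $H(\theta)=\sqrt n\,(P_n-P)(\alpha\tilde\phi_\theta)$ is regular, and $\mathbb E[\alpha^2\mid x]\le v+4\tau^2$. Lemma B.1 therefore gives
$$\mathbb E\max(\pm H)\le\sqrt{v+4\tau^2}\,(\mathcal E_*+o(1))\sqrt d.$$
By the one-sided Efron–Stein inequality, each of these two maxima has variance at most
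$$C\,\mathbb E\max_\theta P_n\tilde\phi_\theta^2\le C\big(1+\mathbb E\|X\|_{\rm op}^2/n\big)\le C.$$

For $f\in\mathcal F$,
$$(P_n-P)(\alpha f)\le\frac{N(f)}{\sqrt n}\max|H|+\|\Pi f\|_2\,\big\|(P_n-P)\big(\alpha\cdot(1,x)\big)\big\|.$$
Since $N_*\mathcal E_*\sqrt{d/n}=\sqrt v$, the first term is at most $\sqrt{v(v+4\tau^2)}\le v+2\tau^2$, up to an error tending to zero in $L^1$.

In the second term, the Euclidean norm has expectation at most $C/B$. Affine functions have comparable $L^2$ and $L^4$ norms, and $\|f\|_2\le N(f)$. Hölder's inequality thus gives
$$\|\Pi f\|_2\le C\|f\|_{4/3}\le C\sqrt{\|f\|_1\|f\|_2}\le C\sqrt{\Lambda B}=o(B).\qquad∎$$

### C.3 Proof of Lemma 3.3

Order the networks $\sum_{j\le m}c_j\phi_{\theta_j}$ first by increasing norm, then by decreasing $P(yf-1)_+$, and then lexicographically by their parameters. For a sample $S$ that has an interpolant, let $f_S$ be the first interpolant in this order. It exists by compactness, is measurable in $S$, and does not depend on how $S$ is listed. If there is no interpolant, read $\mathbf 1\{f_S\in\mathcal F\}$ as zero.

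Let $S$ be our sample and $S'=S\cup\{(x_{n+1},y_{n+1})\}$. If $y_{n+1}f_S(x_{n+1})\ge1$, then $f_{S'}=f_S$. By exchangeability,
$$\mathbb E\big[\mathbf 1\{f_S\in\mathcal F\}\,P(yf_S-1)_+\big]\le\mathbb E\big[\mathbf 1\{f_{S'}\in\mathcal F\}\,P_{n+1}(yf_{S'}-1)\big].\tag{13}$$
By (1), any interpolant $f$ of $S'$ satisfies
$$2p\,P_{n+1}(yf-1)\le P_{n+1}\big(|\varepsilon|(yf-1)\big)=(P_{n+1}-P)(\varepsilon f)-P_{n+1}|\varepsilon|.$$
Since $P_{n+1}|\varepsilon|\to v$ in $L^1$, Lemma C.1 with $\tau=0$ shows that the right side of (13) tends to zero.

As $f_S\in\mathcal F$ w.h.p., $P(yf_S-1)_+\to0$ in probability. By Lemma 2.1 and the choice of order, w.h.p. every minimizer satisfies
$$p\,P(|f|-1)_+\le P(yf-1)_+\le P(yf_S-1)_+.\qquad∎$$

### C.4 Proof of Lemma 3.4

Let $f=\sum_jc_j\phi_{\theta_j}\in\mathcal B$, with $\theta_j=(w_j,b_j)$. Set
$$N=2N_*,\qquad t=B^{-1/8},\qquad M=\lceil B^{3/2}\rceil.$$
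For a function $g$, define $g^t(x)=\mathbb E_{x'}\,g(\sqrt{1-t^2}\,x+tx')$, where $x'$ is standard Gaussian. Then $\|\phi_\theta-\phi_\theta^t\|_2\le2t$. Jensen's inequality gives $P(|f^t|-1)_+\le\delta_d$.

*Step 1: conditional normality.* The matrix $\Sigma=\sum_{j:w_j\ne0}|c_j|w_jw_j^\top/\|w_j\|$ has trace at most $N$. Let $V$ be the span of its top $M$ eigenvectors. For a unit vector $e\perp V$ we have $e^\top\Sigma e\le N/M$. Therefore, everywhere,
$$|\partial_ef^t|\le\sum_j|c_j||\langle w_j,e\rangle|\le\frac N{\sqrt M},\qquad|\partial_e^2f^t|\le\frac{e^\top\Sigma e}t\le\frac N{tM}.$$
The product of these two bounds is $O(B^{-1/8})$.

Let $\bar f$ and $\sigma^2$ be the conditional mean and variance of $f^t$ given $x_V$. On $\{\sigma\ge\delta\}$, the second order Poincaré inequality gives
$$\mathbb P(|f^t|>2\mid x_V)\ge\mathbb P(|Z|>2/\delta)-CB^{-1/8}/\delta^2.$$
Since $\mathbb P(|f^t|>2)\le\delta_d$, it follows that $\mathbb P(\sigma\ge\delta)\to0$. Hence, uniformly on $\mathcal B$,
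$$\|f^t-\bar f\|_1\le\delta+2P\big(|f^t|\mathbf 1\{\sigma\ge\delta\}\big)\le\delta+2\,\mathbb P(\sigma\ge\delta)+2\delta_d=\delta+o(1).$$

*Step 2: counting.* It remains to approximate $f-f^t$ and $\bar f$.

By (3), $f-f^t$ is within $\delta$ in $L^2$ of a sum of $O(N^2t^2/\delta^2)$ multiples of functions $\phi_\theta-\phi^t_\theta$. Such a sum has $O(nB^{-1/4}/\delta^2)$ parameters.

Likewise,
$$\bar f(x)=\sum_jc_j\,\mathbb E_Z\phi(\langle u_j,x\rangle+b_j+s_jZ),\qquad u_j\in V,\quad\|u_j\|^2+b_j^2+s_j^2=1.$$
By (3), $O(N^2/\delta^2)$ such terms approximate it within $\delta$. Together with a basis of $V$, they have $O(Md+MB^2/\delta^2)=O(nB^{-1/2}/\delta^2)$ parameters, because $B^2\le d$.

Parameter counting now gives a set of log-cardinality $O(\delta^{-2}nB^{-1/4}\log n)\le nB^{-1/5}$ that approximates every $f\in\mathcal B$ within $C\delta$ in $L^1$. Clipping its elements to $[-1,1]$ adds at most $\delta_d$ to the error. Replacing $\delta$ by a constant multiple completes the proof. ∎

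### C.5 Large values on the sample

**Lemma C.2.** *With $K=\Lambda^5$, $\ \sup_{f\in\mathcal B}P_n(|f|-K)_+\to0$ in probability.*

*Proof.* Let $N=2N_*$. Obtain $g$ from $f$ by replacing each $\phi_{\theta_j}$ with $\phi^\flat_{\theta_j'}$, where $\theta'_j$ is a nearest point of a fixed $n^{-2}$-net of $\mathbb S^d$. By Lemma A.1 and Gaussian tail bounds, $P_n|f-g|$ and $P|f-g|$ are uniformly $o(1)$. Also $|g|\le N\Lambda$.

For each level $t\in\{K,2K,4K,\dots\}$ with $t\le N\Lambda$, sample $\tilde g$ with $k=\lceil N^2\Lambda^3/t^2\rceil$ terms. At each fixed $x$, Hoeffding's inequality gives $\mathbb P(|\tilde g(x)-g(x)|>t/4)\le n^{-2}$.

There are at most $\exp(Ckd\log n)$ possible functions $\tilde g$. By Bernstein's inequality, w.h.p. all of them, at all levels, satisfy
$$P_n(|\tilde g|>3t/4)\le2P(|\tilde g|>3t/4)+Ckd\log n/n.$$
Averaging over the sampling gives
$$P_n(|g|>t)\le2P(|g|>t/2)+C\Lambda^4/t^2.$$

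Multiply by $t$ and sum over the levels, using
$$(|g|-K)_+\le\sum_tt\mathbf 1\{|g|>t\},\qquad\sum_tt\mathbf 1\{|g|>t/2\}\le8(|g|-1)_+.$$
This gives $P_n(|g|-K)_+\le16P(|g|-1)_++C\Lambda^4/K=o(1)$. ∎

### C.6 Proof of Theorem 3.1

Statement 1 follows from Lemmas 2.1 and 3.2. Statement 3 follows from Statement 2 by Markov's inequality.

For Statement 2, recall that w.h.p. all minimizers lie in $\mathcal F\cap\mathcal B$, where $\mathcal B$ uses the sequence $\delta_d$ of Lemma 3.3. Fix $\delta>0$ and $\tau\in(0,p]$, and take $\mathcal G$ from Lemma 3.4. For $g\in\mathcal G$ put $u=\eta-g$, $\alpha=\varepsilon+\tau u$ and
$$Z_g=\sup\big\{P_n\big(\alpha([f]_K-y)\big):\ f\in\mathcal F\cap\mathcal B,\ \|f-g\|_1\le\delta\big\},$$
discarding those $g$ for which this set is empty. By (1), $y\alpha\ge2p-2\tau\ge0$. Hence $Z_g\ge0$ whenever one of the networks in the supremum is an interpolant.

For every network in the supremum,
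$$P(\alpha(f-y))=\tau P(u(f-\eta))-v\le-\tau\|u\|_2^2+2\tau\delta-v.$$
Combine this with Lemmas C.1 and C.2 and the law of large numbers for $P_n(\alpha y)$. For each fixed $g$, with probability at least $1/2$,
$$Z_g\le-\tau\|u\|_2^2+2\tau\delta+2\tau^2+o(1),$$
where the $o(1)$ is uniform in $g$.

Suppose $\|u\|_2^2\ge2\delta+4\tau$. Then $Z_g\le-\tau^2$ with probability at least $1/2$. Changing one sample point changes $Z_g$ by at most $CK/n$, so McDiarmid's inequality gives
$$\mathbb P(Z_g\ge0)\le2\exp(-c\tau^4n/K^2).$$
Since $\log|\mathcal G|\le nB^{-1/5}=o(n/K^2)$, w.h.p. $Z_g<0$ for all such $g$.

Therefore every minimizer is within $\delta$ in $L^1$ of some $g$ with $\|\eta-g\|_2^2<2\delta+4\tau$. This gives $\|f-\eta\|_1\le\delta+\sqrt{2\delta+4\tau}$. As $\delta$ and $\tau$ are arbitrary, the theorem follows. ∎

## Appendix D Non-benign overfitting

### D.1 Proof of Lemma 3.6

Since $N_m$ is nonincreasing in $m$, we may assume $\kappa\le1$. For a small constant $\vartheta>0$, let
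$$\chi(t)=(1-|t|/\vartheta)_+=\vartheta^{-1}\big[\phi(t+\vartheta)-2\phi(t)+\phi(t-\vartheta)\big].$$
Then $\psi=(\chi-\mathbb E\chi(Z))/\sqrt\vartheta$ is an even profile.

*Step 1: its Gaussian width.* We have $\mathbb E\chi(Z)^2\ge c\vartheta$. If the correlation of $Z,Z'$ has magnitude at most $1-\vartheta$, then bounding their joint density gives $\mathbb E\chi(Z)\chi(Z')\le\vartheta^{3/2}$. There are at least $(c/\vartheta)^{(d-1)/2}$ unit vectors whose pairwise overlaps satisfy this bound. Sudakov's inequality gives
$$\mathcal E(\psi)\ge c\sqrt{\log(1/\vartheta)}.$$

*Step 2: an approximate fit.* Put $A=B/\mathcal E(\psi)$ and $\mathbf y=(y_i)_{i\le n}$. Let $\mathcal K$ be the convex hull of the vectors $g(X)$, where
$$g(x)=\vartheta^{-1/2}\big[\chi(\langle w,x\rangle)-\chi(\langle w',x\rangle)\big],\qquad\|w\|=\|w'\|=1.$$
Its support function $h_{\mathcal K}$ is nonnegative and is at least $F_\psi(\alpha)+F_\psi(-\alpha)$.

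For a unit vector $\alpha$ we have $\langle\alpha,\mathbf y\rangle\le\sqrt n(\|\alpha^{(6)}\|+\Lambda^{-6})$. If $\|\alpha^{(6)}\|\ge\Lambda^{-6}$, Lemma B.3 gives $Ah_{\mathcal K}(\alpha)\ge\sqrt n\|\alpha^{(6)}\|$. So for every unit $\alpha$,
$$\langle\alpha,\mathbf y\rangle-Ah_{\mathcal K}(\alpha)\le2\Lambda^{-6}\sqrt n.$$
By duality, some $z\in A\mathcal K$ has $|\mathbf y-z|_2\le2\Lambda^{-6}$. Then $\operatorname{cost}(\mathbf y-z)=o(B)$ by (9).

*Step 3: sampling and correction.* Hoeffding's inequality on a net shows that w.h.p. $P_n\chi(\langle w,x\rangle)\le\vartheta$ for all unit $w$. Thus each $g$ above has $P_ng^2\le2$ and $|g|\le\vartheta^{-1/2}$.

Sample $k=\lfloor\kappa B^2/20\rfloor$ terms from a representation of $z$. By (3), we obtain a network $f_0$ of width $6k$ and norm at most $10A\vartheta^{-3/2}$, with
$$|z-f_0(X)|_2\le CA/\sqrt k,\qquad|z-f_0(X)|_4=O(1).$$
By (10),
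$$\operatorname{cost}(\mathbf y-f_0(X))\le N':=\frac{CB}{\sqrt{\kappa\log(1/\vartheta)}}.$$

Lemma B.5 with $\delta=1/2$ fits this residual to within $1/2$ by a network $f_1$ of width at most $CN'B+\Lambda^{12}$. Choose $\log(1/\vartheta)=C'\kappa^{-3}$ with $C'$ large, so that this width is at most $\kappa B^2/2$. Then $2(f_0+f_1)$ is an interpolant of width at most $0.8\kappa B^2\le m$ and norm at most $B\exp(C\kappa^{-3})$. ∎

### D.2 Entropy at a given width

**Lemma D.1.** *Let $m\le d$, $1\le N\le n$ and $0<\rho\le1$. There is a set of $N$-Lipschitz functions, of log-cardinality at most*
$$Cmd\log\Big(2+\frac N{\rho\sqrt m}\Big)+Cm^2\log\frac n\rho,$$
*that approximates every network of width $m$ and norm at most $N$ within $\rho$ in $\|\cdot\|_{\psi_2}$.*

*Proof.* Rescale the neurons so that the output weights $a$, the biases $b$ and the hidden weight matrix $W\in\mathbb R^{m\times d}$ each have Euclidean norm at most $\sqrt N$.

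The unit ball of the operator norm lies inside the Frobenius ball of radius $\sqrt m$. It contains at least half of the Frobenius ball of radius $c\sqrt m$, because a Gaussian matrix $\Gamma$ has $\|\Gamma\|_{\rm op}\le C\|\Gamma\|_F/\sqrt m$ with probability at least $1/2$.

Let $\rho'=c\rho/\sqrt N$. Comparing volumes, the Frobenius ball of radius $\sqrt N$ has a $\rho'$-net in operator norm of size at most
$$2\Big(C+\frac{CN}{\rho\sqrt m}\Big)^{md}.$$

Let $V$ be the row space of a net point within $\rho'$ of $W$. Then $\|We\|\le\rho'$ for every unit $e\perp V$, so $f$ is $\sqrt N\rho'$-Lipschitz along $V^\perp$. Gaussian concentration conditional on $x_V$ gives $\|f-\mathbb E[f\mid x_V]\|_{\psi_2}\le\rho/2$.

For fixed $V$, the functions
$$\mathbb E[f\mid x_V]=\sum_ja_j\,\mathbb E_Z\phi(\langle u_j,x\rangle+b_j+s_jZ),\qquad u_j\in V,$$
are $N$-Lipschitz and have at most $m(m+3)$ parameters. Parameter counting completes the proof. ∎

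### D.3 Proof of Theorem 3.7

Write $\kappa=md/n$ and $Q=1+\kappa\log(2+N/B)$. For $j\ge1$, let $\mathcal G_j$ be the set from Lemma D.1 at scale $\rho_j=2^{-j}/\sqrt Q$. We have
$$\frac N{\rho_j\sqrt m}=2^j\frac NB\sqrt{\frac Q\kappa},\qquad\kappa\log\Big(2+\frac Q\kappa\Big)\le CQ,\qquad m\log n\le d.$$
Together these give $\log|\mathcal G_j|\le CjQn$.

For a network $f$ in the class, choose $g_j\in\mathcal G_j$ with $\|f-g_j\|_{\psi_2}\le\rho_j$. All these functions are $N$-Lipschitz, so $g_j\to f$ pointwise.

*Step 1: approximation on the sample.* If $\|g\|_{\psi_2}\le\rho$, Markov's inequality gives $\mathbb P(\sum_ig(x_i)^2\ge\rho^2u)\le2^ne^{-u}$. Apply this with $u=C'jQn$ to every difference between an element of $\mathcal G_{j+1}$ and an element of $\mathcal G_j$ whose norm is at most $2\rho_j$. A union bound over these differences and over $j$ shows that w.h.p., for all $f$ and $j$,
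$$\big(P_n(f-g_j)^2\big)^{1/2}\le C\sum_{l\ge j}2^{-l}\sqrt l.$$
Fix $j$, depending only on $p$, so large that the right side is at most $\sqrt p/4$. Then $|f-g_j|>1/2$ at no more than $pn/4$ sample points.

*Step 2: counting.* Condition on the set $I$ of corrupt indices, which has $|I|\ge pn/2$ w.h.p. The points $x_i$ remain independent standard Gaussians.

If $f$ interpolates, then $s(x_i)f(x_i)\le-1$ for all $i\in I$. By Step 1, $s(x_i)g_j(x_i)\le-1/2$ for at least half of these indices.

For fixed $g$, put $q(g)=\mathbb P_x(s(x)g(x)\le-1/2)$. The probability that $s(x_i)g(x_i)\le-1/2$ for at least half of $I$ is at most $(4q(g))^{|I|/2}$. A union bound over $\mathcal G_j$ shows that w.h.p. every interpolant in the class has
$$q(g_j)\ge e^{-C_1jQ},$$
where $C_1$ depends only on $p$.

On the other hand,
$$q(g_j)\le\operatorname{err}(f)+\mathbb P_x(|f-g_j|\ge1/2)\le\operatorname{err}(f)+2e^{-4^{j-1}Q}.$$
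Enlarge $j$ if necessary so that $4^{j-1}\ge C_1j+2$. Since $Q\ge1$, we obtain $\operatorname{err}(f)\ge\frac12e^{-C_1jQ}$. ∎

### D.4 Proof of Theorem 3.5

By Lemmas 3.6 and 2.1, w.h.p. every minimizer is an interpolant of norm at most $N=B\exp(C\max\{1,\kappa^{-3}\})$. For large $d$ we have $N\le n$ and $m\le2\kappa d^{1-\zeta}\le d/\log n$. Moreover,
$$1+\frac{md}n\log\Big(2+\frac NB\Big)\le C(\kappa+\kappa^{-2}).$$
Theorem 3.7 gives the claimed lower bound. ∎

## Appendix E No-overfitting

*Proof of Theorem 3.8.* ReLU networks with $D$ parameters and fixed depth have pseudodimension $O(D\log D)$ (Bartlett et al., 2019). Here this is $O(md\log n)=o(n)$. Hence $P_n-P$ tends to zero in probability, uniformly over networks of width $m$, on the functions $y[f]_1$ and $\mathbf 1\{sf\le0\}$.

Fix $\delta>0$. Take a network $f^*$ in $Ox$, of fixed width and norm, with $\|f^*-s\|_1\le\delta$. Its expected hinge loss is at most $2p+\delta$. Since $m\to\infty$, it is a competitor in (2) for large $d$. So w.h.p. every minimizer satisfies
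$$P_n(1-y[f]_1)\le P_n(1-yf)_+\le2p+2\delta.$$

On the other hand,
$$P(1-y[f]_1)=2p+(1-2p)\,P(1-s[f]_1)\ge2p+(1-2p)\operatorname{err}(f).$$
Thus $\operatorname{err}(f)\le3\delta/(1-2p)$ w.h.p.

A corrupt point with $y_if(x_i)\ge0$ has $s(x_i)f(x_i)\le0$. The number of such points is therefore at most $n(\operatorname{err}(f)+o(1))$. As $\delta$ is arbitrary, both statements follow. ∎
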